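# On the best bandwidth for the kernel mode estimate with spatially dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much the kernel estimate of a nondegenerate mode of a smooth density can gain from its bandwidth, when the bandwidth may depend on the data and even on the unknown mode. The $n$ observations come from a stationary random field on $\mathbb Z^N$ with bounded bivariate densities and sufficiently fast polynomial $\alpha$-mixing. The kernel belongs to a smooth class containing the Gaussian kernel. For real observations and bandwidths in $[h(\log n)^{-c},h]$, where $h=n^{-\gamma}$ and $1/7\le\gamma<1/5$, the smallest error obeys a law of the iterated logarithm whose usual constant is multiplied by $(\nu-\kappa c)_+^{1/2}$. Here $\nu=1$ for rectangles of bounded aspect ratio, $\nu=N$ for arbitrary rectangles, and $\kappa$ is a Gaussian persistence exponent. If $\kappa c>\nu$, some bandwidth eventually gives the exact mode. In dimension $d\ge2$, if the leading bias does not vanish, no bandwidth between $n^{-1/(d+2)}$ and a small constant improves the rate $n^{-2/(d+6)}$ in probability.

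**Keywords** Random field · Mode · Kernel estimate · Bandwidth · Law of the iterated logarithm · Persistence exponent.

## 1 Introduction

The kernel mode estimate goes back to [12]. For deterministic bandwidths, its almost sure rate is studied in [16] for independent data and in [8] for time series. The sharpest result of this kind is the law of the iterated logarithm of Mokkadem and Pelletier [11], for independent data. For a mixing random field observed at $\hat{\mathbf n}$ sites, Younso [19, Theorem 6] gives the rate $(\log\hat{\mathbf n}/(\hat{\mathbf n}b^{d+2}))^{1/2}$ for a bandwidth $b$, and then proposes to select $b$ from the data. Data-dependent bandwidths for the mode are also considered in [14], [7] and [9].

We ask how far any selection procedure can improve this rate. The works above analyse particular procedures. The minimax bounds of [14] and [17] concern the worst density in a class, and they do not apply to a bandwidth chosen with knowledge of the mode. We fix the density and study the error of the best bandwidth for the observed sample.

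In dimension one, for bandwidth windows of polylogarithmic ratio, we find the exact almost sure constant of this error. Its square decreases linearly with the exponent of the ratio until it reaches zero. Beyond that point the error itself is eventually zero. In higher dimensions, with a nonvanishing leading bias, we show that bandwidth selection cannot improve the best power of $\hat{\mathbf n}$ in [19]. To our knowledge, both conclusions are new even for independent data.

Several ingredients come from earlier work. The path of a mode as the bandwidth varies is a branch of the mode tree of [10]. Bandwidths that cancel the bias of a density estimate are studied in [15]. Armstrong and Kolesár [1] observe that normalized kernel estimates are approximately a stationary Gaussian process in $\log b$, and they use its supremum. Our problem depends on the probability that such a process keeps its sign, which is studied in [3], [13] and [6]. The factor $N$ for arbitrary rectangles appears for ordinary partial sums in [18].

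## 2 Kernel estimates of the mode over a window of bandwidths

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field in $\mathbb R^d$, and let $X$ have the marginal density $f$. For $\mathbf n\in(\mathbb N^*)^N$, put $\mathcal I_{\mathbf n}=\prod_j\{1,\dots,n_j\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. Let $D$ be a compact set with the mode $m$ in its interior. As in [19], define
$$f_{\mathbf n,b}(x)=\frac1{\hat{\mathbf n}b^d}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf i}}b\Big),\qquad \hat m_{\mathbf n}(b)\in\arg\max_D f_{\mathbf n,b}.$$

Limits are taken as $\hat{\mathbf n}\to\infty$ in one of two schemes.

- The ratios $n_i/n_j$ are bounded by a fixed constant, as in the theorems of [19]. We then put $\nu=1$.
- All rectangles are allowed, as in the simulation of [19]. We then put $\nu=N$.

For $d=1$, fix $1/7\le\gamma<1/5$ and $c\ge0$, and set
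$$h_{\mathbf n}=\hat{\mathbf n}^{-\gamma},\qquad B_{\mathbf n}=[h_{\mathbf n}(\log\hat{\mathbf n})^{-c},\,h_{\mathbf n}],\qquad \chi_{\mathbf n}=\Big(\frac{2\log\log\hat{\mathbf n}}{\hat{\mathbf n}h_{\mathbf n}^3}\Big)^{1/2}.\tag{1}$$
We also write $\tau^2=f(m)\int K'^2$ and $\sigma=\tau/|f''(m)|$.

## 3 General assumptions

For finite $E,E'\subset\mathbb Z^N$, let $\alpha(E,E')$ be the strong mixing coefficient between the $\sigma$-fields generated by the observations on $E$ and on $E'$. Cardinality is denoted by $|E|$.

**H1.** $\alpha(E,E')\le C(|E|+|E'|)^\xi\operatorname{dist}(E,E')^{-\theta}$, with $\xi\ge0$ and $\theta>N(d+3+2\xi)$.

**H2.** The pairs $(X_{\mathbf i},X_{\mathbf j})$, $\mathbf i\ne\mathbf j$, have uniformly bounded densities.

**H3.** $f$ is $C^3$, with bounded derivatives of orders $0$ to $3$. Moreover, $f<f(m)$ on $D\setminus\{m\}$ and $\nabla^2f(m)$ is negative definite.

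**H4.** $K$ is a symmetric $C^{d+2}$ density. Its derivatives of orders $0$ to $d+2$ decay faster than every power of $\|u\|$.

**H5.** For $d=1$, the function $-K'(u)/u$ is nonincreasing on $(0,\infty)$.

The bound on $\theta$ says that the exponents $\theta_3^*,\theta_4^*$ of [19] have a positive denominator. For bounded $f$, **H2** is the assumption of the same name in [19]. Our regularity conditions, especially on $K$, are stronger than those of [19]. The Gaussian kernel used there satisfies **H4** and **H5**.

## 4 Main results

### 4.1 The exact rate of the best bandwidth in dimension one

Let $Z$ be the centred stationary Gaussian process with correlation
$$\rho(s)=e^{-s/2}\int K'(u)K'(e^{-s}u)\,du\Big/\int K'^2 .$$
It is a multiple of $\int e^{s/2}K'(e^su)\,dW(u)$, where $W$ is a Brownian motion. By **H4** it has a $C^1$ version, and $\rho$ is Lipschitz. Assumption **H5** and the bound $|K'(u)|\le C|u|$ give
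$$e^{-3|s|/2}\le\rho(s)\le Ce^{-3|s|/2}.\tag{2}$$
Put $\pi(T,u)=\mathbb P(Z\ge u\text{ on }[0,T])$. The persistence exponent of the kernel is
$$\kappa=-\lim_{T\to\infty}T^{-1}\log\pi(T,0).$$

**Lemma 1** *Let $d=1$ and assume **H4**–**H5**. Then $\kappa$ exists, $0<\kappa<\infty$, and $\pi(T,u)=e^{-\kappa T+o(T)}$ as $T\to\infty$ and $u\to0$. Fix $z>0$ and $c\ge0$, and put $\lambda=\sqrt{2z\ell}$. As $\ell\to\infty$ and $\delta\downarrow0$,*
$$\mathbb P\big(Z(0)\ge\lambda,\ Z\ge-\delta\text{ on }[0,c\ell]\big)\le e^{-(z+\kappa c)\ell+o(\ell)},\tag{3}$$
$$\mathbb P\big(Z(s)\ge\lambda e^{-3s/2}+\delta\text{ on }[0,c\ell]\big)\ge e^{-(z+\kappa c)\ell+o(\ell)}.\tag{4}$$

**Lemma 2** *Let $d=1$ and assume **H1**–**H4**. Almost surely, for all large $\hat{\mathbf n}$, the maximizer $\hat m_{\mathbf n}(b)$ is unique and continuous in $b\in B_{\mathbf n}$. Uniformly on $B_{\mathbf n}$,*
$$\hat m_{\mathbf n}(b)-m=(1+o(1))\,f'_{\mathbf n,b}(m)/|f''(m)|.$$

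**Theorem 1** *Let $d=1$, assume **H1**–**H5**, and let $B_{\mathbf n}$ be given by (1). Then*
$$\limsup_{\hat{\mathbf n}\to\infty}\ \chi_{\mathbf n}^{-1}\inf_{b\in B_{\mathbf n}}|\hat m_{\mathbf n}(b)-m|=\sigma\sqrt{(\nu-\kappa c)_+}\qquad a.s.$$

For $c=0$ and $\nu=1$, this is the constant of [11]. If $\kappa c<\nu$, every selector with values in $B_{\mathbf n}$ makes errors of order at least $\chi_{\mathbf n}$ infinitely often, whatever information it uses. Above the threshold, the behaviour changes completely.

**Theorem 2** *Under the assumptions of Theorem 1, suppose that $\kappa c>\nu$ and fix $M>0$. Almost surely, for all large $\hat{\mathbf n}$,*
$$[m-M\chi_{\mathbf n},\,m+M\chi_{\mathbf n}]\subset\{\hat m_{\mathbf n}(b):b\in B_{\mathbf n}\}.$$
*In particular, $\hat m_{\mathbf n}(b)=m$ for some $b\in B_{\mathbf n}$.*

### 4.2 Bandwidth selection

Given a pilot estimate $\tilde m_{\mathbf n}$, let $\hat b_{\mathbf n}$ be the largest minimizer of $|\hat m_{\mathbf n}(b)-\tilde m_{\mathbf n}|$ on $B_{\mathbf n}$. By Lemma 2, it is almost surely defined for large $\hat{\mathbf n}$.

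**Corollary 1** *Under the assumptions of Theorem 1, suppose that $\tilde m_{\mathbf n}-m=o(\chi_{\mathbf n})$ a.s. Then $\hat m_{\mathbf n}(\hat b_{\mathbf n})$ attains the constant of Theorem 1. If $\kappa c>\nu$, then $\hat m_{\mathbf n}(\hat b_{\mathbf n})=\tilde m_{\mathbf n}$ eventually, a.s.*

*Such a pilot exists if $\gamma>1/7$. If $f$ has $q+1$ bounded derivatives with $q\ge3$, there is one for every $\gamma$ in (1), with error $O(\hat{\mathbf n}^{-q/(2q+3)+\epsilon})$ a.s. for every $\epsilon>0$.*

Thus, for such $f$ and above the threshold, a fixed nonnegative kernel reaches the rate exponents associated with higher-order kernels [5]. The selector does not improve on its pilot. Its role is to show that the bound of Theorem 1 can be attained from the data.

### 4.3 A lower bound in higher dimensions

The leading bias of the gradient estimate at the mode is $b^2\beta$, where
$$\beta=\tfrac12\sum_{i,j}\Big(\int u_iu_jK(u)\,du\Big)\,\partial_i\partial_j\nabla f(m).$$

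**Theorem 3** *Let $d\ge2$, assume **H1**–**H4**, and suppose that $\beta\ne0$. There is $b_*>0$ such that*
$$\lim_{\epsilon\downarrow0}\limsup_{\hat{\mathbf n}\to\infty}\ \mathbb P\Big(\inf_{\hat{\mathbf n}^{-1/(d+2)}\le b\le b_*}\|\hat m_{\mathbf n}(b)-m\|<\epsilon\,\hat{\mathbf n}^{-2/(d+6)}\Big)=0.$$
*This remains true if the infimum is also taken over all critical points of $f_{\mathbf n,b}$.*

This range eventually contains every bandwidth allowed in [19, Theorem 6]. At $b=\hat{\mathbf n}^{-1/(d+6)}$, the rate stated there is $\hat{\mathbf n}^{-2/(d+6)}\sqrt{\log\hat{\mathbf n}}$. Under the assumptions of Theorem 3, selection in this range can remove at most the logarithmic factor.

## 5 Discussion on the roles of K, d and N

For the Gaussian kernel, $\rho(s)=\operatorname{sech}(s)^{3/2}$. By [3, Lemma 1.1 and (1.12)], $\kappa$ is twice the persistence exponent of the three-dimensional heat equation started from white noise.

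The stationary Gaussian process with correlation $\operatorname{sech}(s/2)$ has persistence exponent $3/16$ [13, 6]. With [3, Remark 1.2], this gives $0.45<\kappa\le9/16$ for the Gaussian kernel. It also gives an explicit example. The kernel
$$K(u)\propto\int_{|u|}^\infty te^{-t^3}dt$$
satisfies **H4**–**H5** and has $\rho(s)=\operatorname{sech}(3s/2)$. Hence $\kappa=9/16$, and the threshold is $c=16\nu/9$.

The role of $d$ is geometric. On the line, the curve $b\mapsto\hat m_{\mathbf n}(b)$ can avoid $m$ only by staying on one side of it. In higher dimensions, a smooth random curve typically misses a given point. The lattice dimension enters the constant only through the number of essentially different rectangles, and allowing all rectangles multiplies the threshold by $N$.

At $\kappa c=\nu$ the constant of Theorem 1 is zero, but we do not decide whether the mode is eventually hit. Theorems 1 and 2 also leave out the endpoint $\gamma=1/5$, where the linearization of Lemma 2 is not available.

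## 6 Proofs

We first set up a dyadic decomposition and state three technical lemmas. All lemmas are proved after the theorems. The positive constants $C$ and $\eta$ may change from line to line. For large $v$, put $\ell=\log\log v$. A quantity is called *negligible* if it is $O((\log v)^{-a})$ for every $a>0$.

For $\mathbf k\in\mathbb N^N$, put $|\mathbf k|=\sum_jk_j$ and
$$\Delta_{\mathbf k}=\{\mathbf n:2^{k_j}\le n_j<2^{k_j+1}\ \forall j\},\qquad R_{\mathbf k}=\prod_j\{1,\dots,2^{k_j+1}\}.$$
Whenever $\mathbf k$ is present, $v=2^{|\mathbf k|}$. The sampling scheme meets $O(j^{\nu-1})$ of the sets $\Delta_{\mathbf k}$ with $|\mathbf k|=j$. Therefore $|\mathbf k|^{-a}$ is summable over these sets when $a>\nu$.

For $v^{-d/(d+2)}\le p\le1$, let $\mathcal G(p)$ be the class of functions with $|g|\le1$ and $\int|g|\le p$. For $g_{\mathbf i}\in\mathcal G(p)$ and finite $A\subset\mathbb Z^N$, set
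$$S_A=(vp)^{-1/2}\sum_{\mathbf i\in A}\big(g_{\mathbf i}(X_{\mathbf i})-\mathbb Eg_{\mathbf i}(X)\big).$$
For $x\in\mathbb R^d$ and $v^{-1/(d+2)}\le b\le1$, set
$$H_A(y,t)=(vb^d)^{-1/2}\sum_{\mathbf i\in A}\Big\{K\Big(\frac{x+by-X_{\mathbf i}}{be^{-t}}\Big)-\mathbb EK\Big(\frac{x+by-X}{be^{-t}}\Big)\Big\}.$$
Let $M_A(x,b)$ be the $C^2$ norm of $H_A$ on $\{\|y\|\le1\}\times[0,1]$.

**Lemma 3** *Under **H1**–**H4**, uniformly in the quantities above,*
$$\mathbb ES_A^2=\frac1{vp}\sum_{\mathbf i\in A}\mathbb Eg_{\mathbf i}(X)^2+O\Big(\frac{p^{1/2}|A|}v\Big)\le C\frac{|A|}v,\tag{5}$$
$$\mathbb ES_A^4+\mathbb EM_A(x,b)^4\le C\frac{|A|}v\Big(\frac{|A|}v+v^{-\eta}\Big).\tag{6}$$
*For $0<\epsilon\le2^N$, with the maximum taken over rectangles $A\subset R_{\mathbf k}$ such that $|A|\le\epsilon v$,*
$$\mathbb E\max_AM_A(x,b)^4\le C(\log v)^{5N}(\epsilon+v^{-\eta}).\tag{7}$$

**Lemma 4** *Assume **H1**–**H3** and fix $\eta',C'>0$. Let $R$ be a rectangle with $v\le|R|\le2^Nv$. Suppose that*
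$$p\le v^{-\eta'},\qquad J\le\ell^{C'},\qquad 1\le Q\le(\log v)^{C'},\qquad (\log v)^{-C'}\le\delta\le1.$$
*Let $V\in\mathbb R^J$ have coordinates $V_l=(vp)^{-1/2}\sum_{\mathbf i\in R}(g_{l,\mathbf i}(X_{\mathbf i})-\mathbb Eg_{l,\mathbf i}(X))$, where $g_{l,\mathbf i}/Q\in\mathcal G(p)$. Let $V^*$ be a centred Gaussian vector whose covariances are within $v^{-\eta'}$ of $(vp)^{-1}\sum_{\mathbf i\in R}\mathbb Eg_{l,\mathbf i}(X)g_{l',\mathbf i}(X)$. Then, for every Borel set $F$,*
$$\mathbb P(V\in F)\le\mathbb P(V^*\in F^\delta)+Cv^{-\eta},$$
*where $F^\delta$ is the $\delta$-neighbourhood of $F$ in the maximum norm. The same holds with $V$ and $V^*$ exchanged.*

For $d=1$, define
$$Z_{\mathbf n}(s)=\frac1{\tau\sqrt{\hat{\mathbf n}b}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\Big\{K'\Big(\frac{m-X_{\mathbf i}}b\Big)-\mathbb EK'\Big(\frac{m-X}b\Big)\Big\},\qquad b=h_{\mathbf n}e^{-s}.$$

**Lemma 5** *Under the assumptions of Theorem 1, the following inequalities hold uniformly, up to negligible additive terms. For a closed interval $I\subset[0,c\ell]$ and $\lambda\in[-\infty,\infty)$,*
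$$\begin{aligned}&\mathbb P\big(\exists\,\mathbf n\in\Delta_{\mathbf k}:Z_{\mathbf n}(0)\ge\lambda+1,\ Z_{\mathbf n}\ge-1/\ell\text{ on }I\big)\\&\qquad\le C\ell^{4N}\,\mathbb P\big(Z(0)\ge\lambda,\ Z\ge-4/\ell\text{ on }I\big),\end{aligned}\tag{8}$$
*and likewise for $-Z_{\mathbf n}$. For $\mathbf n\in\Delta_{\mathbf k}$ and $0\le\lambda\le\ell$,*
$$\begin{aligned}&\mathbb P\big(Z_{\mathbf n}(s)\ge\lambda e^{-3s/2}+2/\ell\text{ on }[0,c\ell]\big)\\&\qquad\ge\mathbb P\big(Z(s)\ge\lambda e^{-3s/2}+5/\ell\text{ on }[0,c\ell]\big).\end{aligned}\tag{9}$$

**Proof of Theorem 1** By **H3** and the symmetry of $K$, we have $\mathbb Ef'_{\mathbf n,b}(m)=O(b^2)$. Also $h_{\mathbf n}^2\le(\hat{\mathbf n}h_{\mathbf n}^3)^{-1/2}$, because $\gamma\ge1/7$. Lemma 2 therefore gives, almost surely and uniformly for $0\le s\le c\log\log\hat{\mathbf n}$,
$$\sigma^{-1}(\hat{\mathbf n}h_{\mathbf n}^3)^{1/2}\big(\hat m_{\mathbf n}(h_{\mathbf n}e^{-s})-m\big)=(1+o(1))\big(e^{3s/2}Z_{\mathbf n}(s)+O(1)\big).\tag{10}$$

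*Upper bound.* Take $z'>z>(\nu-\kappa c)_+$. Suppose that the smallest error exceeds $\sigma\sqrt{z'}\chi_{\mathbf n}$ for some $\mathbf n\in\Delta_{\mathbf k}$, with $|\mathbf k|$ large. By continuity, $\hat m_{\mathbf n}(b)-m$ has constant sign on $B_{\mathbf n}$. By (10), one of the processes $\pm Z_{\mathbf n}$ is then nonnegative on $[0,c\ell]$ and at least $\sqrt{2z\ell}+1$ at zero.

By (8) and (3), the probability that this last event occurs for some $\mathbf n\in\Delta_{\mathbf k}$ is at most $|\mathbf k|^{-z-\kappa c+o(1)}$. Since $z+\kappa c>\nu$, the Borel–Cantelli lemma bounds the upper limit by $\sigma\sqrt{z'}$. Now let $z'\downarrow(\nu-\kappa c)_+$.

*Lower bound.* We may assume that $\kappa c<\nu$. Take $0<z<\nu-\kappa c$. For a large integer $L$, put $q=\lceil(\log L)^2\rceil$ and $a_t=2^{L+tq}$. Let $\mathbf t$ range over $\{1,\dots,\lfloor L/q\rfloor\}^N$, keeping only the diagonal in the first sampling scheme. There are $L^{\nu+o(1)}$ such indices. Define
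$$\mathbf n(\mathbf t)=(a_{t_1},\dots,a_{t_N}),\qquad A_{\mathbf t}=\mathbb Z^N\cap\prod_j(2a_{t_j-1},a_{t_j}].$$
The rectangles $A_{\mathbf t}$ are at mutual distance at least $2^L$, and they lie in a cube of side $2^{2L}$. For each $\mathbf t$ we have $v=\hat{\mathbf n}(\mathbf t)$ and $\ell=\log L+O(1)$.

Let $Z^\circ_{\mathbf t}$ be $Z_{\mathbf n(\mathbf t)}$ with the sum restricted to $A_{\mathbf t}$. The omitted sites form $N$ disjoint rectangles, each with at most $2^{1-q}v$ sites. Apply (6) at $O(\ell)$ bandwidths covering the window. This gives
$$\mathbb P\Big(\sup_{[0,c\ell]}|Z^\circ_{\mathbf t}-Z_{\mathbf n(\mathbf t)}|>1/\ell\Big)\le C\ell^52^{-q},\tag{11}$$
which is smaller than every power of $1/L$. The event
$$E_{\mathbf t}=\{Z^\circ_{\mathbf t}(s)\ge\sqrt{2z\ell}\,e^{-3s/2}+1/\ell\text{ on }[0,c\ell]\}$$
depends only on the sites in $A_{\mathbf t}$. By (11), (9) and (4), $\mathbb P(E_{\mathbf t})\ge L^{-z-\kappa c+o(1)}$ uniformly in $\mathbf t$. Hence $\sum_{\mathbf t}\mathbb P(E_{\mathbf t})\to\infty$. Separating the events one at a time by **H1**, and using $\theta>2N\xi$, we obtain
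$$\mathbb P\Big(\bigcap_{\mathbf t}E_{\mathbf t}^c\Big)\le\exp\Big(-\sum_{\mathbf t}\mathbb P(E_{\mathbf t})\Big)+CL^N2^{L(2N\xi-\theta)}\longrightarrow0.$$

Use (11) once more. With probability tending to one, some $\mathbf n=\mathbf n(\mathbf t)$ satisfies $e^{3s/2}Z_{\mathbf n}(s)\ge\sqrt{2z\ell}$ on its whole window. By Fatou's lemma, this happens for infinitely many $L$ almost surely. By (10), the upper limit is at least $\sigma\sqrt z$. Finally, let $z\uparrow\nu-\kappa c$. □

**Proof of Theorem 2** Suppose that $\hat m_{\mathbf n}(b)>m-M\chi_{\mathbf n}$ throughout $B_{\mathbf n}$, where $\mathbf n\in\Delta_{\mathbf k}$ and $|\mathbf k|$ is large. By (10), $Z_{\mathbf n}(s)\ge-C\sqrt\ell\,e^{-3s/2}$. In particular, $Z_{\mathbf n}\ge-1/\ell$ on $[\sqrt\ell,c\ell]$.

By (8) with $\lambda=-\infty$ and by Lemma 1, this last event occurs for some $\mathbf n\in\Delta_{\mathbf k}$ with probability at most $|\mathbf k|^{-\kappa c+o(1)}$. These bounds are summable. Thus $\min_{B_{\mathbf n}}\hat m_{\mathbf n}\le m-M\chi_{\mathbf n}$ eventually, almost surely. The same argument for $-Z_{\mathbf n}$ gives $\max_{B_{\mathbf n}}\hat m_{\mathbf n}\ge m+M\chi_{\mathbf n}$. The intermediate value theorem concludes the proof. □

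**Proof of Corollary 1** We have
$$|\hat m_{\mathbf n}(\hat b_{\mathbf n})-m|\le\inf_{b\in B_{\mathbf n}}|\hat m_{\mathbf n}(b)-m|+2|\tilde m_{\mathbf n}-m|.$$
The first two assertions follow from Theorems 1 and 2. If $\gamma>1/7$, the pilot $\hat m_{\mathbf n}(\hat{\mathbf n}^{-1/7})$ works, by Theorem 1 with $c=0$.

For the last assertion, take a symmetric signed Schwartz kernel with integral one and vanishing moments of orders $1,\dots,q-1$. Use it with $b=\hat{\mathbf n}^{-1/(2q+3)}$. The proofs of Lemmas 2 and 3 use neither $K\ge0$ nor $\gamma\ge1/7$, so they apply. The derivative estimate at $m$ has mean $O(b^q)$. By (7) and Borel–Cantelli, its fluctuation is $O(\hat{\mathbf n}^{\epsilon}(\hat{\mathbf n}b^3)^{-1/2})$ a.s. This gives the stated rate. It is $o(\chi_{\mathbf n})$ for small $\epsilon$, since $q/(2q+3)>2/7$. □

**Proof of Theorem 3** A maximizer close to $m$ is interior to $D$, so it is enough to treat critical points. Put $v=\hat{\mathbf n}$, $h=v^{-1/(d+6)}$ and $b_j=he^{-j}$. Take $b_*\le1/e$ and $\epsilon\le1$. Consider the $O(\log v)$ integers $j$ for which $[b_j/e,b_j]$ meets the bandwidth range. Since $d\ge2$, they satisfy $b_j\ge v^{-1/(d+2)}\ge h^2$.

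Let $M_j=M_{\mathcal I_{\mathbf n}}(m,b_j)$, so that $\mathbb EM_j^4\le C$ by (6). Define
$$\Phi_j(y,t)=(vb_j^{d+2})^{1/2}\,\nabla f_{\mathbf n,b_je^{-t}}(m+b_jy).$$
Let $F_j$ be the event that $\Phi_j$ vanishes at some point with $\|y\|\le\epsilon h^2/b_j$ and $t\in[0,1]$. We bound $\sum_j\mathbb P(F_j)$.

Since $\Phi_j-\mathbb E\Phi_j=e^{td}\nabla_yH_{\mathcal I_{\mathbf n}}$, this difference and its first derivatives are bounded by $CM_j$. For the values of $(y,t)$ just described, **H3** and the symmetry of $K$ give
$$\|\mathbb E\Phi_j(y,t)-\mathbb E\Phi_j(0,t)\|\le C\epsilon e^{-(d+2)j/2},\qquad\|\partial_t\mathbb E\Phi_j(0,t)\|\le Ce^{-(d+6)j/2},$$
$$\mathbb E\Phi_j(0,t)=e^{-(d+6)j/2-2t}(\beta+o(1))\quad\text{as }b_j\to0.$$

Choose $b_*$ small and $j_0$ large. For $j\le-j_0$, the event $F_j$ forces $M_j\ge C^{-1}e^{(d+6)|j|/2}$, because $\beta\ne0$. By Markov's inequality, these indices contribute at most $Ce^{-j_0}$.

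For $j>-j_0$, constants may depend on $j_0$. Set
$$w_j=\max\big\{\epsilon\big(e^{-(d+2)j/2}+h^2/b_j\big),\ (\log v)^{-2}\big\},$$
which is at most one for small $\epsilon$. On $F_j\cap\{M_j\le w_j^{-1/6}\}$, the function $\Phi_j(0,\cdot)$ has Lipschitz constant at most $Cw_j^{-1/6}$, and its norm is at most $Cw_j^{5/6}$ somewhere. The same bound, with a larger constant, then holds at one of $O(1/w_j)$ equally spaced points of $[0,1]$.

At each such point, apply Lemma 4 to $\Phi_j(0,t)-\mathbb E\Phi_j(0,t)$, with $J=d$, $p=b_j^d$ and $\delta=w_j$. The Gaussian covariance is $f(m)e^{(d+2)t}\int\nabla K\nabla K^T$. It is nonsingular, since an integrable nonzero function cannot be constant along a direction. Every ball of radius $Cw_j^{5/6}$ therefore has probability at most $Cw_j^{5d/6}+Cv^{-\eta}$. Since $d\ge2$,
$$\mathbb P(F_j)\le Cw_j^{2/3}+Cw_j^{-1}\big(w_j^{5/3}+v^{-\eta}\big).$$
The numbers $h^2/b_j\le1$ form a geometric progression. Hence the sum over $j>-j_0$ is at most $C(j_0)\epsilon^{2/3}+o(1)$. Let $v\to\infty$, then $\epsilon\to0$, and then $j_0\to\infty$. □

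**Proof of Lemma 1** The assertions on $\pi$ are of a known type, see [3]. The change of measure used for them follows [2].

Since $\rho\ge0$, Slepian's inequality gives
$$\mathbb P(Z\ge\phi\text{ on }I\cup I')\ge\mathbb P(Z\ge\phi\text{ on }I)\,\mathbb P(Z\ge\phi\text{ on }I')\tag{12}$$
for adjacent intervals and continuous $\phi$. Thus $\pi(T,0)$ is supermultiplicative. It is positive for small $T$, so $\kappa$ exists and is finite.

By (2), for a large fixed $t_0$, the covariance matrix of $(Z(jt_0))_{1\le j\le J}$ has eigenvalues in $[2/3,4/3]$. The density of this vector is at most $2^{J/2}$ times that of $J$ independent $\mathcal N(0,4/3)$ variables. The positive orthant thus has probability at most $2^{-J/2}$, and $\kappa>0$.

For a centred variable $\zeta$ in the Gaussian space of $Z$, the Cameron–Martin formula reads
$$\mathbb P\big(Z+\operatorname{cov}(Z,\zeta)\in F\big)=\mathbb E\big[\mathbb 1_F(Z)e^{\zeta-\operatorname{var}\zeta/2}\big].\tag{13}$$
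For $T\ge1$, take $\zeta=C\delta\int_0^TZ$. With $C$ large, $\operatorname{cov}(Z(s),\zeta)\ge\delta$ on $[0,T]$, and $\operatorname{var}\zeta=O(\delta^2T)$. Hölder's inequality gives, for $0<\epsilon<1$,
$$\pi(T,u-\delta)\le\pi(T,u)^{1-\epsilon}e^{C\delta^2T/\epsilon}.$$
The choices $u=0$ and $u=\delta$, together with monotonicity in $u$, prove the assertion on $\pi(T,u)$.

For $c=0$, (3) is the Gaussian tail bound. Let $c>0$. The process $\tilde Z=Z-\rho Z(0)$ is independent of $Z(0)$. Put $\delta'=\delta+C\ell e^{-3\sqrt\ell/2}$ and $E=\{\tilde Z\ge-\delta'\text{ on }[\sqrt\ell,c\ell]\}$. By (2), the probability in (3) is at most
$$\mathbb P(Z(0)\ge\lambda)\,\mathbb P(E)+\mathbb P(Z(0)>\ell).$$
Moreover, $\mathbb P(E)=2\,\mathbb P(E,\,Z(0)\ge0)\le2\pi(c\ell-\sqrt\ell,-\delta')$. This proves (3).

For (4), let $F$ be the set of paths that are at least $\delta$ on $[0,\sqrt\ell]$ and at most $\ell^{1/3}$ at zero. Then
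$$\mathbb P(Z\in F)\ge e^{-C\sqrt\ell}-e^{-\ell^{2/3}/2}=e^{-o(\ell)}.$$
By (13) with $\zeta=-\lambda Z(0)$,
$$\mathbb P(Z-\lambda\rho\in F)\ge e^{-\lambda^2/2-\lambda\ell^{1/3}}\,\mathbb P(Z\in F)=e^{-z\ell+o(\ell)}.$$
By the lower bound in (2), this event implies the required inequality on $[0,\sqrt\ell]$. This settles the case $c=0$. If $c>0$, the required level on $[\sqrt\ell,c\ell]$ is $o(1)$, and (12) completes the proof. □

**Proof of Lemma 2** The windows $B_{\mathbf n}$, $\mathbf n\in\Delta_{\mathbf k}$, are covered by $O(\ell)$ intervals $[b/e,b]$. Since $\gamma<1/5$, we have $vb^5\ge v^{2\eta}$ for all of them. By (7), the inequalities
$$M_{\mathcal I_{\mathbf n}}(m+jb,b)\le v^{\eta/2}(1+j^2)$$
hold for all these $b$, all $j\in\mathbb Z$ and all $\mathbf n\in\Delta_{\mathbf k}$, outside an event of probability at most $C\ell(\log v)^{5N}v^{-2\eta}$. This is summable in $\mathbf k$. Hence, almost surely and uniformly in $x\in\mathbb R$ and $b\in B_{\mathbf n}$,
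$$|f^{(r)}_{\mathbf n,b}(x)-\mathbb Ef^{(r)}_{\mathbf n,b}(x)|=o(1)\,b^{-r}\big(b^2+(x-m)^2\big),\qquad r=0,2.$$

By **H3**, we have $|\mathbb Ef_{\mathbf n,b}-f|\le Cb^2$, $|\mathbb Ef''_{\mathbf n,b}-f''|\le Cb$, and $f(m)-f(x)\ge C^{-1}(x-m)^2$ on $D$. Comparing $f_{\mathbf n,b}(x)$ with $f_{\mathbf n,b}(m)$ shows that every maximizer lies in $[m-Cb,m+Cb]$. This interval is eventually interior to $D$, and on it $f''_{\mathbf n,b}=f''(m)+o(1)<0$. The maximizer is therefore unique, and the mean value theorem gives the expansion. Continuity in $b$ follows from uniqueness and the compactness of $D$. □

**Proof of Lemma 3** We use the classical gap argument for mixing moments, see [4]. Put $Y_{\mathbf i}=g_{\mathbf i}(X_{\mathbf i})-\mathbb Eg_{\mathbf i}(X)$. Then $\mathbb E|Y_{\mathbf i}|\le Cp$, and $\mathbb E|Y_{\mathbf i}Y_{\mathbf j}|\le Cp^2$ for $\mathbf i\ne\mathbf j$ by **H2**. Recall that $|\operatorname{cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty$. Since $\theta>4N$,
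$$\sum_{l\ge0}2^{rNl}\min(p^2,2^{-\theta l})\le Cp^{2-2rN/\theta},\qquad r=1,3.\tag{14}$$
The case $r=1$ gives $\sum_{\mathbf j\ne\mathbf i}|\mathbb EY_{\mathbf i}Y_{\mathbf j}|\le Cp^{3/2}$, which proves (5).

For a quadruple of sites, let $w$ be the largest distance between the two groups, over all splits of the quadruple into two nonempty groups. The quadruples with $w=0$ contribute at most $C|A|p$ to the fourth moment. The four sites are always connected by steps of length at most $w$. Hence at most $C|A|2^{3Nl}$ quadruples have $2^l\le w<2^{l+1}$.

For $w\ge1$, the expectation of the product of the four variables is bounded in absolute value by $C\min(p^2,w^{-\theta})$, plus the absolute value of a product of two covariances when the split is into pairs. The latter products sum to at most $C(|A|p)^2$. Thus (14) gives
$$\mathbb ES_A^4\le Cv^{-2}\big(|A|^2+|A|(p^{-1}+p^{-6N/\theta})\big).$$
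Now $p^{-1}\le v^{d/(d+2)}$ and $p^{-6N/\theta}\le v^{6d/((d+2)(d+3))}\le v^{3/5}$. This proves (6) for $S_A$.

By **H4**, each derivative of $H_A$ of order at most $d+2$ is a bounded multiple of a sum $S_A$ with $p=b^d$. In dimension $d+1$, Sobolev's inequality bounds the $C^2$ norm by the $W^{d+2,4}$ norm, because $4d>d+1$. Integrating the fourth moment bound proves (6) for $M_A$.

For (7), we use the Rademacher–Menshov decomposition. Each rectangle in $R_{\mathbf k}$ is a disjoint union of at most $C(\log v)^N$ dyadic rectangles, and $M_A$ is subadditive in $A$. The dyadic rectangles form at most $C(\log v)^N$ partitions of $R_{\mathbf k}$. By (6), the sum of $\mathbb EM_A^4$ over the dyadic rectangles with $|A|\le\epsilon v$ is at most $C(\log v)^N(\epsilon+v^{-\eta})$. Multiplying by $C(\log v)^{4N}$ gives (7). □

**Proof of Lemma 4** For $u\in\mathbb R^J$, we can write $\langle u,V\rangle=tS_R$ with $t=Q\|u\|_1$. Let $r=\lfloor v^\epsilon\rfloor$, with $\epsilon>0$ small. Cut $R$ across its longest side into $r$ slabs of at most $Cv/r$ sites each. Separate them by gaps whose width is of order $r^{-2}$ times that side, and hence at least of order $v^{1/N}r^{-2}$.

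The gaps contain $O(v/r)$ sites. By (5), removing them changes the characteristic function of $S_R$ at $t$ by at most $Ctr^{-1/2}$. By **H1**, treating the slabs as independent changes it by at most $Crv^\xi(v^{1/N}r^{-2})^{-\theta}\le Cv^{-\eta}$.

For small $\epsilon$, (6) shows that the third absolute moments of the slab sums add up to $O(r^{-1/2})$. Replacing these sums by Gaussian variables with the same variances therefore costs at most $Ct^3r^{-1/2}$. By (5), the variances add up to $(vp)^{-1}\sum_R\mathbb Eg_{\mathbf i}(X)^2+O(r^{-1}+p^{1/2})$. Consequently,
$$\big|\mathbb Ee^{i\langle u,V\rangle}-\mathbb Ee^{i\langle u,V^*\rangle}\big|\le Cv^{-\eta}(1+Q\|u\|_1)^3.$$

Add to each vector an independent centred Gaussian vector $G$ whose coordinates are independent with standard deviation $\delta/\log v$. Note that $(\log v)^{CJ}=v^{o(1)}$. By Fourier inversion, the densities of $V+G$ and $V^*+G$ differ uniformly by at most $v^{-\eta+o(1)}$. The cube $[-Q\log v,Q\log v]^J$ has volume $v^{o(1)}$, and it contains $V^*+G$ with probability $1-O(1/v)$. The total variation distance between the two laws is thus at most $v^{-\eta+o(1)}$. Since $\mathbb P(\|G\|_\infty>\delta/2)=O(1/v)$, both inequalities follow. □

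**Proof of Lemma 5** Lemma 4 applies to the variables $Z_{\mathbf n}(s)$, $(\mathbf n,s)\in\Delta_{\mathbf k}\times[0,c\ell]$, with $R=R_{\mathbf k}$, $p=v^{-\gamma}$ and $Q=C(\log v)^{c/2}$. Since $f$ is Lipschitz, the Gaussian covariance for two indices with bandwidths $b,b'$ may be taken to be
$$\frac{|\mathcal I_{\mathbf n}\cap\mathcal I_{\mathbf n'}|}{\sqrt{\hat{\mathbf n}\hat{\mathbf n}'}}\,\rho\big(\log(b/b')\big).\tag{15}$$
For $\mathbf n=\mathbf n'$, this is the covariance of $Z$.

Give the index set the distance $|s-s'|+\sum_j2^{-k_j}|n_j-n'_j|$. We claim that, outside an event of negligible probability,
$$|Z_{\mathbf n}(s)-Z_{\mathbf n'}(s')|\le1/\ell\quad\text{whenever the distance is at most }\ell^{-4}.\tag{16}$$

First let the distance be at most $\epsilon=(\log v)^{-a}$. Then $\log b$ and $\log\hat{\mathbf n}$ change by $O(\epsilon)$. The symmetric difference of the two sampling regions consists of at most $2N$ rectangles with $O(\epsilon v)$ sites each. The increment is therefore at most
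$$C\epsilon\max_{A,b}M_A(m,b)+C\max_{|A|\le C\epsilon v,\ b}M_A(m,b),$$
where $A$ ranges over rectangles in $R_{\mathbf k}$ and $b$ over $O(\ell)$ values. By (7), this exceeds $1/(3\ell)$ with probability at most $C\ell^5(\log v)^{5N-a}$.

Next take an $\epsilon$-net of the index set with $e^{O(\ell)}$ points. For two net points at distance at most $2\ell^{-4}$, the Gaussian increment given by (15) has variance $O(\ell^{-4})$. By Lemma 4, the actual increment exceeds $1/(3\ell)$ with probability at most $Ce^{-\ell^2/C}+Cv^{-\eta}$. The union over all such pairs has negligible probability. Since $a$ is arbitrary, (16) follows.

The same modulus of continuity holds for $Z$ on $[0,c\ell]$, outside an event of negligible probability. Indeed, Borell's inequality gives $\mathbb P(\sup_{[0,c\ell]}|Z'|>\ell)\le C\ell e^{-\ell^2/C}$.

To prove (8), take an $\ell^{-4}$-net of $\Delta_{\mathbf k}$ with $O(\ell^{4N})$ points. Take also a grid of $I$ with mesh at most $\ell^{-4}$, and add the point zero. Pass from $\mathbf n$ to a net point by (16). Then pass to $Z$ on the grid by Lemma 4, with $J=O(\ell^5)$ and $\delta=1/\ell$. Finally, pass to $Z$ on all of $I$. Each step loses at most $1/\ell$, and a union bound over the net gives (8). The same argument applies to $-Z_{\mathbf n}$.

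To prove (9), pass from $Z$ to $Z_{\mathbf n}$ on a grid of $[0,c\ell]$ by Lemma 4, and then to the whole interval by (16). These two steps lose at most $2/\ell$. The function $\lambda e^{-3s/2}$ varies by less than $1/\ell$ between grid points, which gives (9). □
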